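\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\lift}{\operatorname{lift}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{trace}}

\title{On the undecidability of removing lifting variables from semidefinite representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The smallest number of lifting variables in an exact semidefinite
representation of a convex set, with matrices of unrestricted size,
is shown to be uncomputable. For every $r\geq 2$, no algorithm which
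receives a rational linear matrix inequality with $r$ lifting variables
can tell the case in which one lifting variable is enough from the case
in which all $r$ are needed. This holds for compact sets, with dimension
and input matrix size depending only on $r$. For $r=2$ the dimension is 18.
As a consequence, the minimum cannot be approximated, and the matrix size
required to save one variable has no computable bound. The problem of
removing the last lifting variable is left open.
\end{abstract}

\begin{center}\small
{\bf Keywords}\\[1em]
semidefinite programming; lifting variables; sums of squares; undecidability
\end{center}

\section{Introduction}

Many convex sets can be passed to a semidefinite programming solver only
after auxiliary variables have been introduced. A semidefinite
representation of $\cP\subset\R^d$ with $m$ lifting variables is a description
\begin{equation}\label{lmi}
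\cP=\Big\{x\in\R^d :\ \exists\, z\in\R^m :\
F_0+\sum_{i=1}^d x_iF_i+\sum_{j=1}^m z_jG_j\succeq 0\Big\}
\end{equation}
by a linear matrix inequality (LMI) with real symmetric coefficients.
The solution set of an LMI is called a spectrahedron. The modeling rules
of \cite{bn} assemble such descriptions from elementary ones. Each rule
brings its own lifting variables, and some of these may be superfluous.
Let $\lift(\cP)$ be the smallest $m$ for which (\ref{lmi}) is possible,
with matrices of any size.

Henrion \cite{h} ends his study of plane quartics with two problems about
this number: to find a systematic algorithm removing redundant lifting
variables from a given representation, and to find a representation with
as few of them as possible. For polyhedra, Fourier--Motzkin elimination
removes them all. For an LMI, the existence of an equivalent representation
with prescribed $m$ and prescribed size is a first-order statement about
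real numbers, hence decidable \cite{t}. A search through all sizes therefore
succeeds whenever a reduction is possible. We prove that there is no way of
knowing when to give up.

Our Turing machines start on a blank tape, and they accept, reject,
or run forever.

\begin{theorem}\label{main}
Let $r\geq 2$ and $d=r(6r-3)$. There are rational symmetric matrices
$F_1,\ldots,F_d,G_1,\ldots,G_r$, and an algorithm computing from a Turing
machine $\cM$ a rational symmetric matrix $F_0$ of the same size, such that
the set $\cP_\cM$ given by (\ref{lmi}) is compact with non-empty interior, and
\[
\lift(\cP_\cM)=1\ \mbox{ if $\cM$ rejects},\qquad
\lift(\cP_\cM)=r\ \mbox{ if $\cM$ accepts}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $r\geq 2$.
\begin{enumerate}
\item[(a)] For $1\leq k<r$, it is undecidable whether a set given by a
rational LMI with $r$ lifting variables has a representation with $k$
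lifting variables.
\item[(b)] There is no function $f:\mathbb N\to\mathbb N$ for which an
algorithm returns, for every rational representation (\ref{lmi}),
an integer between $\lift(\cP)$ and $f(\lift(\cP))$.
\item[(c)] For every computable function $B$ there is a machine $\cM$ such that
$\lift(\cP_\cM)=1$, but all representations of $\cP_\cM$ with fewer than $r$
lifting variables have size larger than $B(b)$, where $b$ is the bit length
of $F_0$.
\end{enumerate}
\end{corollary}

The proof starts from a simple observation. With $g_+=\max(g,0)$, we have
\[
g_+^2\leq\ell\quad\Longleftrightarrow\quad
\exists\, z\geq 0:\ (g+\varphi z)^2\leq\ell
\]
for any constant $\varphi>0$. This constraint needs a lifting variable, but
it leaves the scale $\varphi$ free. When $\ell=\rho^2-|a|^2$, it turns out that
the scale can depend on the point $a$ of the sphere at which the constraint
is active, at the price of larger matrices. Several such constraints can
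then share one variable, if their scales are far apart whenever they are
active together. In Section \ref{sec_sets} we arrange for this to happen
along the transitions of a dynamical system. If all trajectories are finite,
a Lyapunov function provides the scales (Section \ref{sec_primal}).
A cycle, on the other hand, obstructs every representation with too few
variables (Section \ref{sec_dual}). Section \ref{sec_undec} shows that these
two situations cannot be told apart.

\section{Affine systems and their convex sets}\label{sec_sets}

An {\em affine system} consists of the following data:
\begin{itemize}
\item a directed graph on nodes $1,\ldots,J$, $J\geq 2$, without loops, and with
at most one edge between any two nodes, regardless of direction;
\item for each edge, a finite list of affine functions $q$ on
$\R^n\times\R^n$ satisfying $q\leq 1$ on $[0,1]^n\times[0,1]^n$.
\end{itemize}
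A {\em state} is a point $v=(j,p)\in\R^{n+1}$ with $j$ a node and $p\in[0,1]^n$.
There is a {\em transition} $(j,p)\to(k,p')$ if $(j,k)$ is an edge and
$q(p,p')\leq 0$ for all $q$ in its list. Paths and cycles are understood as
sequences of states joined by transitions. A {\em chain} is a finite sequence
of states in which every state has a transition to every later one.

A graph with loops or multiple edges can be brought to this form by cutting
each edge into three, the two added edges leaving $p$ unchanged.
This does not affect the existence of infinite paths or of cycles.

Given an affine system and $r\geq 2$, let
\[
\rho=J+n+2,\qquad \varepsilon=\frac{1}{18r},\qquad
\eta=\frac{\varepsilon^3}{8\rho}.
\]
Note that $\rho^2-|v|^2\geq 4$ for $v\in[1,J]\times[0,1]^n$. A point
$x\in\R^{r(n+3)}$ is made of $r$ blocks $(a_i,g_i)$, with
$a_i=(y_i,p_i,w_i)\in\R\times\R^n\times\R$ and $g_i\in\R$. We write
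\[
\ell_i=\rho^2-|a_i|^2,\qquad
D_{ii'}^{jk}=\ell_i+\ell_{i'}+(y_i-j)^2+(y_{i'}-k)^2 .
\]
Let $\cP$ be the set defined by the following constraints, for all blocks
$i\neq i'$ and all nodes $j,k$:
\begin{gather}
(g_i)_+^2\leq\ell_i, \label{c1}\\
y_i\in[1,J],\quad p_i\in[0,1]^n,\quad w_i\geq 0,\quad |g_i|\leq\eta, \label{c2}\\
(y_i-j)(j+1-y_i)\leq\ell_i,\qquad \varepsilon^2g_i^2\leq\ell_{i'}, \label{c3}\\
q(p_i,p_{i'})\leq D_{ii'}^{jk},\quad |g_{i'}|\leq\eta D_{ii'}^{jk}
\quad\mbox{if $(j,k)$ is an edge, $q$ in its list}, \label{c4}\\
1\leq D_{ii'}^{jk}\quad\mbox{if neither $(j,k)$ nor $(k,j)$ is an edge}. \label{c5}
\end{gather}
Roughly speaking, two blocks can lie on their spheres together only if
they encode a transition.

\begin{lemma}\label{basic}
The set $\cP$ is compact with non-empty interior. Constraints
(\ref{c2})--(\ref{c5}) define a spectrahedron, and $\cP$ has a representation
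with $r$ lifting variables. This representation is rational if the functions
$q$ are, and their constant terms enter only in $F_0$.
\end{lemma}

{\bf Proof:}
After expansion, each inequality in (\ref{c2})--(\ref{c5}) says that a sum of
squares of rational linear forms is at most an affine function. This is an LMI
by a Schur complement. The same is true of
$g_i\leq z_i$ and $|a_i|^2+z_i^2\leq\rho^2$, whose projection is (\ref{c1}).
Compactness is clear. All inequalities are strict when $y_i=3/2$,
$p_i=(1/2,\ldots,1/2)$, $w_i=1$ and $g_i=0$ for all $i$, since then
$\ell_i\geq 3$. $\Box$

\section{Primal construction}\label{sec_primal}

We first construct an LMI for one constraint (\ref{c1}), with a prescribed
scale at each point of the sphere.

\begin{lemma}\label{ball}
Let $R>0$, and let $\varphi$ be a real polynomial on $\R^{n+2}$ which is positive
on the sphere $|a|=\rho$. There is a spectrahedron $\cS$ in the variables
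$(a,g,z)$ on which $|a|^2+g_+^2\leq\rho^2$, and which contains the points
\begin{enumerate}
\item[(i)] $(a,g,0)$ with $|a|^2+g^2\leq\rho^2$,
\item[(ii)] $(a,-R\varphi(a),R)$ with $|a|=\rho$,
\item[(iii)] $(0,0,R)$.
\end{enumerate}
\end{lemma}

{\bf Proof:}
By scaling we can take $\rho=1$. We impose $z\geq 0$ and $g\leq 1$, one large LMI
which deals with small values of $g$, and finitely many small LMIs which deal
with the other values.

{\em A family of Hermitian polynomials.}
Let $s=(s_0,\sigma,\tau)\in\C\times\C^{n+2}\times\C$, let $\mathbb S$ be the unit
sphere $|s|=1$, and let
\[
X=\{s\in\mathbb S:\ \sigma\cdot\sigma+\tau^2=s_0^2\},
\]
where the dot product is bilinear. A polynomial in $s,\bar s$ is called
{\em balanced} if it is invariant under multiplication of $s$ by scalars of
modulus one. Choose $k\geq\max(2,\deg\varphi)$ and set
\[
\Phi=s_0^k\varphi(\sigma/s_0),\qquad \psi=(2\bar s_0)^{k-1},\qquad \nu=2|s_0|^2,
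\]
\[
\omega=(1-|\tau|^2)^\kappa(1+\nu+\cdots+\nu^{k-2}),\qquad
\chi=2\omega\im(\bar\tau\sigma).
\]
On $\mathbb S$ the real vector $\chi$ satisfies
$|\chi|\leq 2^k|\tau|(1-|\tau|^2)^\kappa$. We fix an integer $\kappa$ so large that
$|\chi|\leq 1/2$ there. Then, for all $s\in\mathbb S$ and all
$(u,u')\in\C^{n+2}\times\C$,
\begin{equation}\label{form}
Q_s(u,u'):=|u|^2+|u'|^2+2\chi\cdot\im(\bar uu')\geq\tfrac12(|u|^2+|u'|^2).
\end{equation}
For $x=(a,g,z)$ and a constant $M>0$ to be chosen, define the real balanced
polynomial
\begin{align*}
h_x(s)={}&Q_s(\sigma-s_0a,\,\tau-s_0g)+(1-|a|^2-g^2)|s_0|^2\\
&+z\big(M|\tau|^2-2\re(\bar\tau\psi\Phi)\big).
\end{align*}
The terms of degree two in $(a,g)$ cancel, so $h_x$ is affine in $x$.
The coefficient of $g$ is $-2\Gamma$, with
$\Gamma=\re(\bar\tau s_0)+\chi\cdot\im(\bar\sigma s_0)$.
From the identity
$2\im\alpha\im\beta=\re(\alpha\bar\beta)-\re(\alpha\beta)$ we get, on $X$,
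\[
\chi\cdot\im(\bar\sigma s_0)
=\omega\big(\re(\bar\tau\bar s_0\,\sigma\cdot\sigma)-|\sigma|^2\re(\bar\tau s_0)\big)
=\omega(\nu-1)\re(\bar\tau s_0).
\]
Since $1+\omega(\nu-1)=1-(1-|\tau|^2)^\kappa(1-\nu^{k-1})$ differs from
$\nu^{k-1}$ by a multiple of $|\tau|^2$, it follows that
\begin{equation}\label{gamma}
\Gamma=\re(\bar\tau\psi s_0^k)+|\tau|^2\Gamma'\quad\mbox{on }X
\end{equation}
for a real balanced polynomial $\Gamma'$.

{\em Positivity.}
At the points (i), $h_x$ is the positive definite form (\ref{form}) evaluated at
linear functions of $s$, plus a non-negative multiple of $|s_0|^2$.

At the points (ii), let $u=\sigma-s_0a$. We can write
$\Phi-\varphi(a)s_0^k=W\cdot u$, with a vector $W$ which is polynomial in $a$ and
homogeneous of degree $k-1$ in $s$. By (\ref{gamma}), on $X$,
\[
h_x=Q_s(u,\tau)-2R\re(\bar\tau\,\psi W\cdot u)+R\big(M+2\varphi(a)\Gamma'\big)|\tau|^2 .
\]
The right-hand side is a Hermitian form in $(u,\tau)$ whose coefficients are
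balanced polynomials in $s$, depending continuously on $a$. By (\ref{form}), it is
positive definite for all $s\in\mathbb S$ and all $|a|=1$ when $M$ is large.

At the point (iii) we have $h_x\geq\frac12-C|\tau|+RM|\tau|^2$ on $\mathbb S$,
with $C$ independent of $M$. This is positive when $M$ is large.

Fix such an $M$. By the theorem of Quillen, Catlin and D'Angelo, in the uniform
version recalled in the appendix, there is an $N$ such that, for all points
(i)--(iii), $h_x$ agrees on $X$ with a sum of squared moduli of holomorphic forms
of degree $N$. We take $2N$ at least as large as the degree of all $h_x$.
Let $b(s)$ be a basis of the restrictions to $X$ of the forms of degree $N$.
For every $x$ there is a unique Hermitian matrix $A(x)$ with $h_x=b^*A(x)b$ on $X$,
see the appendix. By uniqueness, $A(x)$ is affine in $x$, and it is positive
semidefinite at the points (i)--(iii). We impose $A(x)\succeq 0$, which is a real
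LMI of twice the size.

{\em Small values of $g$.}
Suppose that $A(x)\succeq 0$ and $z\geq 0$. Evaluating $h_x$ at the point
$(1,\sigma,\tau)/\sqrt2$ of $X$, with $(\sigma,\tau)$ a real unit vector, gives
\[
1-a\cdot\sigma-g\tau+z\tau\big(M\tau/2-\varphi(\sigma)\big)\geq 0 .
\]
As $\varphi$ is positive on the unit sphere, there is a $\delta\in(0,1)$ such that
the last term is non-positive for $0\leq\tau\leq\delta$. Hence
$a\cdot\sigma+g\tau\leq 1$ for all such $(\sigma,\tau)$. The choice $\tau=0$ gives
$|a|\leq 1$. If $0<g\leq\delta$ and $|a|^2+g^2>1$, the unit vector in the
direction $(a,g)$ gives a contradiction. So $|a|^2+g_+^2\leq 1$ whenever
$g\leq\delta$.

{\em Other values of $g$.}
Let $\mu=\max_{|a|=1}\varphi(a)/\delta$. Divide $[\delta,1]$ into finitely many
intervals $[t_1,t_2]$ with $\mu R(t_2-t_1)^2\leq 4\delta^2$. For each of them impose
\begin{equation}\label{soc}
1-|a|^2-2gt+t^2+\mu z(t-t_1)(t-t_2)\geq 0\quad\mbox{for all }t\in\R .
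\end{equation}
This is positive semidefiniteness of a $2\times2$ matrix, and a Schur complement
for $|a|^2$ turns it into an LMI. If $g\in[t_1,t_2]$ and $z\geq0$, the choice $t=g$
gives $|a|^2+g^2\leq 1$.

It remains to check (\ref{soc}) at the points (i)--(iii). It is clear at (i).
At (ii) and (iii) we have $|a|\leq 1$, $z=R$ and $-\mu R\delta\leq g\leq 0$.
For $t<0$, the last term of (\ref{soc}) is at least
$2\mu R\delta|t|\geq 2gt$. For $t\geq 0$ outside $[t_1,t_2]$, it is non-negative,
and so is $-2gt$. For $t\in[t_1,t_2]$, it is at least $-\delta^2\geq-t^2$. $\Box$

The scales are supplied by the following standard construction of a Lyapunov
function.

\begin{lemma}\label{lyap}
If the system has no infinite path, there is a polynomial $\varphi$ on $\R^{n+1}$,
positive for $|v|\leq\rho$, such that
$\varphi(v')\leq\varepsilon\varphi(v)/10$ whenever $v\to v'$.
\end{lemma}

{\bf Proof:}
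The set of transitions is compact. Hence there is an $N\geq 2$ such that no path has
$N$ steps, since otherwise a diagonal subsequence would give an infinite path.
By compactness again, there is a $\gamma>0$ such that any $N$ transitions
$v_l\to v_l'$ satisfy $\sum_{l=2}^{N}|v'_{l-1}-v_l|\geq\gamma$.
For $v\in\R^{n+1}$ let
\[
E(v)=\sup\ \sum_{l=1}^k\Big(1-\frac N\gamma|v'_{l-1}-v_l|\Big),\qquad v_0'=v,
\]
the supremum being over all $k\geq 0$ and all transitions $v_l\to v_l'$,
$l=1,\ldots,k$. Any $N$ consecutive terms have a non-positive sum, so
$0\leq E\leq N$. The function $E$ is Lipschitz, and $E(v)\geq 1+E(v')$ if $v\to v'$.
Take for $\varphi$ a polynomial approximating $(20/\varepsilon)^{E}$ within a factor
$\sqrt2$ on the ball $|v|\leq\rho$. $\Box$

\begin{lemma}\label{one}
If the system has no infinite path, then $\lift(\cP)\leq 1$.
\end{lemma}

{\bf Proof:}
Take $\varphi$ from Lemma \ref{lyap}, and view it as a function of $a=(v,w)$ not
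depending on $w$. Let $\varphi_0>0$ be its minimum on the ball $|a|\leq\rho$.
Take $\cS$ from Lemma \ref{ball}, with $R$ to be chosen. We claim that $\cP$ is the
projection of the spectrahedron defined by (\ref{c2})--(\ref{c5}) and
\begin{equation}\label{share}
(a_i,g_i,z)\in\cS,\qquad i=1,\ldots,r .
\end{equation}
This projection is contained in $\cP$, so we need only find $z$ for each $x\in\cP$.

Let $a=(v,w)$ with $w\geq 0$ and $\ell=\rho^2-|a|^2\geq 0$, and let
$0\leq z\leq R/4$. Each of the conditions
\begin{gather}
g^2+2\rho^2z/R\leq\ell, \label{in1}\\
(g+z\varphi(a))^2\leq\ell/2 \label{in2}
\end{gather}
implies that $(a,g,z)\in\cS$. To see this, put $\lambda=z/R$. Condition (\ref{in1})
gives $|a|^2+g^2\leq(1-\lambda)^2\rho^2$, so the point is a convex combination
of (i) and (iii). For (\ref{in2}), let $e=(v,\sqrt{w^2+\ell})$. Then $|e|=\rho$,
$\varphi(e)=\varphi(a)$ and $\rho^2-a\cdot e\leq\ell$. Therefore
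\[
(1-\lambda)^2\rho^2-|a-\lambda e|^2=\ell-2\lambda(\rho^2-a\cdot e)\geq\ell/2,
\]
and the point is a convex combination of (i) and (ii).

Now let $x\in\cP$. If $g_i^2\leq\ell_i$ for all $i$, take $z=0$. Otherwise choose
$i$ with $g_i^2>\ell_i$. Then $g_i<0$ by (\ref{c1}), and we take
\[
z=-g_i/\varphi(a_i)\in(0,\eta/\varphi_0].
\]
If $R\geq4\eta/\varphi_0$, block $i$ satisfies (\ref{in2}).

Consider another block $i'$. Let $j,k$ be nodes nearest to $y_i,y_{i'}$, and let
$D=D_{ii'}^{jk}$. By (\ref{c3}) we have $(y_i-j)^2\leq\ell_i$,
$(y_{i'}-k)^2\leq\ell_{i'}$ and $\ell_i<g_i^2\leq\ell_{i'}/\varepsilon^2$. Hence
\begin{equation}\label{dbound}
D\leq 2(\ell_i+\ell_{i'})\leq 4\ell_{i'}/\varepsilon^2 .
\end{equation}
If $(j,k)$ is an edge, then $|g_{i'}|\leq\eta D$. If it is not, then
$|g_i|\leq\eta D$, either by (\ref{c4}) for the edge $(k,j)$ or by (\ref{c5})
and (\ref{c2}). In that case
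$\varepsilon|g_{i'}|\leq\sqrt{\ell_i}<|g_i|\leq\eta D$. So in both cases
\begin{equation}\label{half}
|g_{i'}|\leq\eta D/\varepsilon\leq\ell_{i'}/(2\rho)\leq\tfrac12\sqrt{\ell_{i'}} .
\end{equation}

By compactness and Lemma \ref{lyap}, there is a $D_0\in(0,1)$, independent of $x$
and $R$, with the following property: if $(j,k)$ is an edge and $D\leq D_0$, then
$\varphi(a_{i'})\leq\varepsilon\varphi(a_i)/5$. Indeed, (\ref{c4}) and the definition
of $D$ then force $(y_i,p_i)$ and $(y_{i'},p_{i'})$ to be close to the two ends of a
transition. In this situation
$z\varphi(a_{i'})\leq\varepsilon|g_i|/5\leq\sqrt{\ell_{i'}}/5$.
Together with (\ref{half}), this gives (\ref{in2}) for block $i'$, because
$(1/2+1/5)^2<1/2$.

In all remaining situations $|g_i|\leq\eta D/D_0$. By (\ref{dbound}) we then have
$z\leq C\ell_{i'}$ with $C=4\eta/(\varepsilon^2D_0\varphi_0)$. If $R\geq 3\rho^2C$,
this and (\ref{half}) give (\ref{in1}) for block $i'$. Thus (\ref{share}) holds, with
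a value of $R$ independent of $x$. $\Box$

\section{Dual obstruction}\label{sec_dual}

We now show that scales can be extracted from an arbitrary representation of $\cP$.
When there are several lifting variables, the scales are vectors.

\begin{lemma}\label{vectors}
Suppose that $\cP$ has a representation with $m$ lifting variables, and let $\cV$ be
a finite set of states. There are vectors $\beta(v,i)\in\R^m$, for $v\in\cV$ and
$1\leq i\leq r$, with the following property. If $v_0,\ldots,v_k$ is a chain in $\cV$
and $i_0,\ldots,i_k$ are distinct, then $\beta(v_0,i_0)$ is not a linear combination
of $\beta(v_1,i_1),\ldots,\beta(v_k,i_k)$ with coefficients in $[-1,1]$.
\end{lemma}

For $k=0$ the property says that $\beta(v_0,i_0)\neq0$. In particular
$\lift(\cP)\geq 1$ for every system.

{\bf Proof:}
Let $A(x,z)\succeq0$ be the LMI. Since $\cP$ has non-empty interior, we can restrict
to the affine hull of the solution set, which does not increase $m$. After deleting
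the common kernel of the coefficients, we can assume that $A\succ0$ at some point.
We also append a diagonal entry equal to $1$. By semidefinite duality \cite{bn},
every affine function which is non-negative on the solution set is then of the form
$\tr(VAV)$, with $V$ symmetric.

For a state $v$ and $0\leq t\leq1$, let
\[
e_v(t)=\big(v,\sqrt{\rho^2-|v|^2-t^2}\big),\qquad
f_t(x)=2\big(\rho^2-a_i\cdot e_v(t)-tg_i\big).
\]
The function $f_t$ depends on $(v,i)$, and it is non-negative on $\cP$ by (\ref{c1}).
For $t>0$ write $f_t=\tr(V_tAV_t)$. Evaluation at a point where $A\succ0$ shows that
$V_t$ is bounded. From now on we let $t\to0$ along a sequence for which, for every
$(v,i)$ with $v\in\cV$, the matrix $V_t$ has a limit $V_0$. Then $f_0=\tr(V_0AV_0)$.

Consider the affine function $L_t=\tr(V_0AV_t)$ of $(x,z)$. Its coefficients tend to
those of $f_0$, and the Cauchy--Schwarz inequality gives
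\begin{equation}\label{cs}
L_t^2\leq f_0f_t\quad\mbox{wherever }A\succeq0 .
\end{equation}
Let $\beta(v,i)$ be the coefficient vector of $z$ in $L_t$. There are finitely many
choices of a chain and of distinct blocks, so it suffices to check that each one has
the required property for small $t$.

Fix such a choice, and write $\beta_l=\beta(v_l,i_l)$. Define three points
$x^+,x^-,x^0$ as follows. Their block $i_0$ is, respectively,
\[
(e_{v_0}(t),t),\qquad(e_{v_0}(0),-t),\qquad(e_{v_0}(0),0).
\]
In all three points, block $i_l$ is $(e_{v_l}(\varepsilon t),0)$ for $l\geq1$, and
every other block is $(e_{v_0}(1),0)$.

These points belong to $\cP$ when $t\leq\eta$. Constraints (\ref{c1})--(\ref{c3}) are
immediate. Constraints (\ref{c4}) and (\ref{c5}) hold whenever $D_{ii'}^{jk}\geq1$.
The only other case is that blocks $i$ and $i'$ carry two states of the chain, and
that $j$ and $k$ are their nodes. These nodes are adjacent. If $(j,k)$ is an edge,
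then the state in block $i$ comes first in the chain, so $q(p_i,p_{i'})\leq0$ and
$g_{i'}=0$, as required.

Choose feasible lifting vectors $z^+,z^-,z^0$ for the three points, and let
\[
\Delta x=x^++x^--2x^0,\qquad\Delta z=z^++z^--2z^0 .
\]
The only non-zero part of $\Delta x$ is $e_{v_0}(t)-e_{v_0}(0)=O(t^2)$, in block $i_0$.

For the pair $(v_0,i_0)$, we have $f_t(x^+)=0$ and $f_0(x^-)=f_0(x^0)=0$. By
(\ref{cs}), $L_t$ vanishes at the three lifted points. The linear part of $f_0$ takes
the value $t^2+O(t^4)$ on $\Delta x$. Taking the second difference of $L_t$, we obtain
\[
t^2+o(t^2)+\beta_0\cdot\Delta z=0 .
\]

For the pair $(v_l,i_l)$ with $l\geq1$, we have $f_0=\varepsilon^2t^2+O(t^4)$ and
$f_t=(1+\varepsilon^2)t^2+O(t^4)$ at all three points. By (\ref{cs}),
$|L_t|\leq2\varepsilon t^2$ there. The linear part of $f_0$ vanishes on $\Delta x$, so
\[
|o(t^2)+\beta_l\cdot\Delta z|\leq8\varepsilon t^2 .
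\]

For small $t$ we thus have $|\beta_0\cdot\Delta z|\geq t^2/2$, whereas
$\sum_{l\geq1}|\beta_l\cdot\Delta z|\leq9(r-1)\varepsilon t^2<t^2/2$.
This excludes the linear combination. $\Box$

Call a non-empty finite set $\cV$ of states {\em $m$-extendable} if every chain in
$\cV$ with at most $m$ elements can be extended to a longer chain by putting an
element of $\cV$ in front of it.

\begin{lemma}\label{all}
If the system has an $(r-1)$-extendable set of states, then $\lift(\cP)=r$.
\end{lemma}

{\bf Proof:}
Suppose that $r-1$ lifting variables are enough, and apply Lemma \ref{vectors} to the
extendable set $\cV$. Consider all chains $v_1,\ldots,v_k$ in $\cV$, with distinct
blocks $i_1,\ldots,i_k$, for which the vectors $\beta_l=\beta(v_l,i_l)$ are linearly
independent. The empty chain is allowed. Choose one for which $k$ is largest, and,
among those, one for which the parallelotope spanned by the $\beta_l$ has the largest
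volume.

Since $k\leq r-1$, we can put a state $v_0$ in front of the chain and give it an unused
block $i_0$. By maximality of $k$, we have $\beta(v_0,i_0)=\sum_l\gamma_l\beta_l$.
Deleting $v_l$ from the extended chain leaves a chain, for which the volume is
multiplied by $|\gamma_l|$. Hence $|\gamma_l|\leq1$ for all $l$, contradicting
Lemma \ref{vectors}. So $\lift(\cP)\geq r$, and equality follows from
Lemma \ref{basic}. $\Box$

\section{Undecidability}\label{sec_undec}

The states on a cycle form a $1$-extendable set. To reach larger values of $m$, we
use the $m$-th {\em lexicographic power} of a system. Its states are $m$-tuples of
states, and $(\xi_1,\ldots,\xi_m)\to(\xi'_1,\ldots,\xi'_m)$ means that, for some $l$,
\[
\xi_1=\xi_1',\ \ldots,\ \xi_{l-1}=\xi'_{l-1},\qquad\xi_l\to\xi_l' .
\]
This is again an affine system, with $J^m$ nodes and with $n$ replaced by $nm$.
Indeed, $l$ must be the first position at which the two tuples of nodes differ.
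So these tuples determine both the direction of the edge and its list of affine
inequalities.

\begin{lemma}\label{lex}
If a system has no infinite path, neither has its $m$-th lexicographic power.
If it has a cycle, this power has an $m$-extendable set of states.
\end{lemma}

{\bf Proof:}
Along a path of the power, the first component either stays fixed or makes a
transition. If the system has no infinite path, the first component is eventually
constant, and the first statement follows by induction on $m$.

Let $\cV$ be the set of states on a cycle. We show by induction that $\cV^m$ is
$m$-extendable. Take a non-empty chain with at most $m$ elements, and let $\xi$ be the
first component of its first element. Every element has first component $\xi$, or some
$\xi'$ with $\xi\to\xi'$. If all first components equal $\xi$, put in front any tuple
starting with a predecessor of $\xi$ in $\cV$. This covers $m=1$. Otherwise at most
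$m-1$ elements start with $\xi$, and their remaining components form a chain in
$\cV^{m-1}$. Let $u\in\cV^{m-1}$ extend it. Then $(\xi,u)$ extends the original
chain. $\Box$

A configuration of a Turing machine, with arbitrary and possibly infinite tape
contents, is called immortal if the machine never halts when started from it.
We use the reduction in Hooper's theorem \cite{hooper}, see also \cite{ko}:
{\em from a Turing machine one can compute a second one, which has an immortal
configuration if and only if the first does not halt on the blank tape.}

\begin{lemma}\label{machine}
From a Turing machine $\cM$ one can compute a rational affine system with $n=6$,
which has no infinite path if $\cM$ rejects, and has a cycle if $\cM$ accepts.
Only the constant terms of the functions $q$ depend on $\cM$.
\end{lemma}

{\bf Proof:}
Modify $\cM$ so that it loops instead of accepting, and apply Hooper's theorem.
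This gives a machine $\cH$ which has an immortal configuration if and only if $\cM$
does not reject. We run $\cH$ and the original $\cM$ side by side.

{\em Rules on stacks.}
Consider four stacks, each holding an infinite binary sequence, and 17 operations.
Sixteen of them push or pop a given bit on a given stack, a pop being possible only if
that bit is on top. The last one, {\em reset}, fills stacks 3 and 4 with zeros and
gives arbitrary contents to stacks 1 and 2.

Code control states and tape symbols by binary blocks of a common length, the blank
being coded by zeros. A configuration occupies two stacks. One holds the tape to the
left of the head. The other holds the control state, the scanned symbol and the rest
of the tape. The steps of a machine are then performed by finitely many words in the
push and pop operations. We use stacks 1 and 2 for $\cH$, and stacks 3 and 4 for
$\cM$. The following words are called {\em rules}:
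\begin{itemize}
\item a word for a step of $\cH$, followed by a word for a step of $\cM$;
\item the restart word, which pops the accepting state of $\cM$ from stack 4, resets,
and pushes the initial state of $\cM$ on stack 4.
\end{itemize}

Suppose that $\cM$ rejects. After a restart, stacks 3 and 4 follow the true computation
of $\cM$, so there is no second restart. An infinite sequence of rule applications
would therefore give an immortal configuration of $\cH$, in which blocks coding no
symbol are read as blanks. Hence there is no such sequence, whatever the initial
contents.

Suppose that $\cM$ accepts. Start from an immortal configuration of $\cH$ and the
initial configuration of $\cM$, and run until $\cM$ accepts. The restart can then
restore the initial contents, so there is a periodic sequence of rule applications.

{\em A fixed interpreter.}
Identify the 17 operations and a separator $\#$ with the letters $0,\ldots,17$, and let
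$T_c(x)=(x+2c)/36$. The intervals $T_c([0,1])$ are disjoint subsets of $[0,1)$.

Coordinates $p_1,\ldots,p_4$ of $p\in[0,1]^6$ represent the stacks. Pushing the bit $c$
on stack $l$ is the relation $p_l'=T_c(p_l)$, and popping it is $p_l=T_c(p_l')$. Reset is
$p_3'=p_4'=0$, with $p_1',p_2'$ free. Every run on stacks is realized in this way by
the numbers $\sum_{l\geq1}2c_l36^{-l}$ coding the sequences $c_1c_2\cdots$.
Conversely, every run on numbers gives a run on stacks: for $c\in\{0,1\}$, decode
$T_c(x)$ as $c$ followed by the decoding of $x$, and decode all other numbers as the
zero sequence.

Write the rules as a string $c_1\cdots c_L$ which starts and ends with $\#$ and has one
$\#$ between consecutive rules. Let $\theta=T_{c_1}\circ\cdots\circ T_{c_L}(1)$.
Coordinate $p_5$ holds the unread part of this string, and $p_6$ is a clock.
{\em Reading} the letter $c$ is the relation $p_5=T_c(p_5')$, $p_6'=p_6-1/L$.
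Take three nodes, {\em load}, {\em skip} and {\em run}, with the following edges.
Coordinates which are not mentioned stay unchanged.
\begin{center}
\begin{tabular}{ll}
load $\to$ skip & set $p_5'=\theta$ and $p_6'=1$\\
skip $\to$ skip & read a letter (one edge per letter)\\
skip $\to$ run & read $\#$\\
run $\to$ run & read an operation and perform it (one edge each)\\
run $\to$ load & read $\#$
\end{tabular}
\end{center}
Because of the clock, an infinite path visits {\em load} infinitely often. Between two
consecutive visits it applies exactly one rule, and any applicable rule can be chosen.
So there is no infinite path if $\cM$ rejects, and there is a cycle if $\cM$ accepts.

Finally, cut each edge into three, write each equation as two inequalities, and halve
these so that $q\leq1$ on the cube. The machine enters only through $\theta$ and
$1/L$. $\Box$

\medskip
{\bf Proof of Theorem \ref{main}:}
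Take the $(r-1)$-th lexicographic power of the system of Lemma \ref{machine}, and let
$\cP_\cM$ be its convex set with $r$ blocks. Here $n=6(r-1)$, so the dimension is
$r(n+3)=r(6r-3)$. Lemma \ref{basic} provides the LMI, in which only $F_0$ depends on
$\cM$. If $\cM$ rejects, then $\lift(\cP_\cM)=1$ by Lemmas \ref{lex}, \ref{one} and
\ref{vectors}. If $\cM$ accepts, then $\lift(\cP_\cM)=r$ by Lemmas \ref{lex} and
\ref{all}. $\Box$

\medskip
{\bf Proof of Corollary \ref{cor}:}
By the usual diagonal argument, no decidable set of machines contains all the rejecting
ones and none of the accepting ones. This gives (a), and also (b) on taking
$r>\max(1,f(1))$. For (c), one can decide by Tarski's theorem \cite{t} whether $\cP_\cM$
has a representation with $r-1$ lifting variables and size at most $B(b)$. If (c)
failed, the answer would be positive for all rejecting machines and negative for all
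accepting ones. $\Box$

\section{Examples}

In both examples $r=2$, so the representation of Lemma \ref{basic} has two lifting
variables.

\subsection{Triangle}

Take $n=0$ and three nodes, so that $\cP\subset\R^6$. With the edges $(1,2)$, $(2,3)$
and $(1,3)$ there is no infinite path, and the two lifting variables can be merged into
one. If the last edge is reversed, the graph becomes a cycle, and two lifting variables
are necessary for every matrix size.

\subsection{Rotation}

Take $n=1$ and real parameters $\alpha,\delta\in(0,1)$. Consider a single node with
the two loops
\[
p\geq\delta,\ \ p'=p+\alpha\qquad\mbox{and}\qquad p\geq\delta,\ \ p'=p+\alpha-1 .
\]
This is a rotation of the circle with a hole. After cutting the loops we obtain a set
$\cP_{\alpha,\delta}\subset\R^8$, whose LMI depends affinely on $(\alpha,\delta)$.

If $\alpha$ is irrational, every orbit falls into the hole, so
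$\lift(\cP_{\alpha,\delta})=1$ for all $\delta$. If $\alpha$ is rational with
denominator $l$ and $\delta\leq1/l$, the points $1/l,2/l,\ldots,1$ form a cycle, so
$\lift(\cP_{\alpha,\delta})=2$. The parameters for which both variables are needed
therefore project onto the rational numbers in $(0,1)$. It follows that, among real
LMIs of this size, those from which a lifting variable can be removed do not form a
semialgebraic set.

\section{Conclusion}

The two problems raised in \cite{h} have no algorithmic solution in general. This is
already so for sets described by convex quadratic inequalities with two lifting
variables, and it remains so if one only asks for an approximation of the minimum.

Earlier work has mostly concerned the existence of representations and the size of
their matrices. Helton and Vinnikov \cite{hv} characterized the plane sets which need no
lifting variable. Scheiderer proved that every convex semialgebraic plane set has a
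representation \cite{s1}, and that this fails in higher dimension \cite{s2}. Kummer and
Netzer \cite{kn} recently showed that hyperbolicity cones of strictly hyperbolic
polynomials need no lifting variable. Lower bounds on matrix size can be found in
\cite{gpt,av}. For linear formulations of polynomial size, a lower bound on the number
of additional variables is given in \cite{cdf}. We know of no earlier undecidability
result for the removal of lifting variables from a given LMI.

Several ingredients come from elsewhere. The factorization of supporting functions in
Lemma \ref{vectors} is the one used in \cite{gpt,s2}, and the argument based on
(\ref{cs}) can be seen as a quantitative form of the fact that faces of spectrahedra are
exposed \cite{rg}. Hermitian positivity theorems were used to construct determinantal
representations in \cite{gkvw}. Hooper's theorem, together with the coding of tapes by
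real numbers, was used in \cite{bbkt} to prove undecidability of stability.

Our results do not cover the passage from one lifting variable to none. The
obstruction used here is a competition of several constraints for a shared variable,
and it says nothing when there is no variable to share. It would be interesting to know
whether spectrahedra can be recognized by an algorithm. Likewise, Theorem \ref{main}
starts in dimension 18, and it does not exclude an algorithm for plane sets, such as the
convex hulls of quartics considered in \cite{h}.

\section*{Appendix}

We collect the facts on Hermitian polynomials used in Lemma \ref{ball}. On the sphere
$\mathbb S$, a balanced polynomial agrees with a polynomial which is homogeneous of
equal degrees in $s$ and in $\bar s$, obtained by multiplying its terms by powers of
$|s|^2$. The theorem of Quillen \cite{q}, extended to matrices by Catlin and D'Angelo
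\cite{cd1,cd2}, can therefore be stated as follows. {\em Let $H$ be a Hermitian matrix
of balanced polynomials which is positive definite at every point of $\mathbb S$. For
every sufficiently large $N$ there is a rectangular matrix $F$ of holomorphic forms of
degree $N$ such that $H=F^*F$ on $\mathbb S$.}

The same $N$ can be used for a compact family of such matrices of bounded degree.
Indeed, for a given size and degree bound, the matrices which are positive definite on
$\mathbb S$ form an open convex cone in a finite-dimensional space. A compact subset of
this cone lies in the convex hull of finitely many of its elements, and the matrices
$F^*F$ with $F$ of degree $N$ form a convex cone.

Finally, let $b(s)$ be a basis of the restrictions to $X$ of the forms of degree $N$.
By homogenization, every real balanced polynomial of degree at most $2N$ agrees on $X$
with $b^*Ab$ for some Hermitian $A$. To see that $A$ is unique, suppose that $b^*Ab=0$
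on $X$. Then it vanishes on $\{s\neq0:\sigma\cdot\sigma+\tau^2=s_0^2\}$, which is a
connected complex manifold. On pairs of points of this manifold, the function
$b(t)^*Ab(s)$ is holomorphic in $s$, antiholomorphic in $t$, and zero for $s=t$. Hence
it is identically zero, and $A=0$ because $b$ is a basis.

\end{document}
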